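# A Short Proof of the Gap Theorem for the BMI Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**— The Relaxation Error as a Determinant —**

The Fujioka–Hoshijima estimate of the gap between upper and lower bounds for the bilinear matrix inequality (BMI) eigenvalue problem is reproved, for arbitrary symmetric data on an arbitrary compact box. The definition of the relaxation is read as a product of three $2\times2$ matrices, and the determinant of this product gives the error of each bilinear term. No rescaling, facet inequalities or case distinctions are needed. The proof also gives a refined estimate, which is attained for any given bilinear coefficients when the affine part and the relaxed optimizer are suitably chosen.

**Key Words:** BMI eigenvalue problem, worst case gap, convex hull, determinant

## 1. Introduction

Many control problems with no known description by linear matrix inequalities (LMIs) can be written as BMIs, as Safonov et al.¹¹⁾ observed. BMI feasibility is NP-hard¹²⁾, and Goh et al.⁶⁾ approached it by branch and bound. For their algorithm, Fujioka and Hoshijima⁵⁾ constructed an LMI lower bound by enclosing the graph of each product $x_iy_j$ in a tetrahedron, and took an upper bound from the optimizer of that LMI problem. Their main theorem estimates the gap between the two bounds.

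Most of the work in that theorem lies in a scalar fact: on the tetrahedron, the error of the product is at most a quarter of the area of the underlying rectangle. This fact is well known for the McCormick relaxation²⁾˒³⁾˒¹⁰⁾. Adams et al.¹⁾ call it folklore and extend it to monomials. Reference 5) proves it by expanding the error in four weights and examining the faces of the tetrahedron, while Flamm et al.⁴⁾ differentiate along edges. The shortest direct proof for a general rectangle that we know is given by Liu et al.⁹⁾, who rescale and then distinguish four cases. The fact is also an instance of the Grüss inequality⁷⁾.

In this paper, we will write the definition of the tetrahedron as a matrix product and take its determinant. The idea comes from probability. The covariance of two $\{0,1\}$-valued variables is the determinant of their probability table, and hence lies in $[-1/4,1/4]$; this is familiar, e.g., from population genetics⁸⁾. Our identity is also a special case of the classical Cauchy–Binet (or Andréief) identity. Thus neither the scalar inequality nor the algebra is claimed as new. Our contribution is to apply the product form to the relaxation in its original coordinates, where one formula gives both the validity of the lower bound and the gap estimate. Theorems 1 and 2 of Reference 5) will be proved in full, without relying on any cited result.

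## 2. BMI Eigenvalue Problem

### 2.1 Problem Formulation

Fix $n_x,n_y\ge1$ and real symmetric $m\times m$ matrices $F_{ij}$, and put

$$F(x,y):=F_{00}+\sum_i x_iF_{i0}+\sum_j y_jF_{0j}+\sum_{i,j}x_iy_jF_{ij}$$

All sums run over $1\le i\le n_x$ and $1\le j\le n_y$. A *box* is a nonempty compact set

$$\mathcal Q=\prod_i\,[L_{x_i},U_{x_i}]\times\prod_j\,[L_{y_j},U_{y_j}]$$

Its side lengths $a_i:=U_{x_i}-L_{x_i}$ and $b_j:=U_{y_j}-L_{y_j}$ are allowed to vanish, and the largest of them is written $\mathrm{Size}(\mathcal Q)$. With $\bar\lambda$ standing for the largest eigenvalue, set

$$\Phi(\mathcal Q):=\min_{(x,y)\in\mathcal Q}\bar\lambda\{F(x,y)\}$$

The *BMI eigenvalue problem*⁶⁾ asks for $\Phi(\mathcal Q_D)$ on a prescribed box $\mathcal Q_D$.

### 2.2 Conditions for Branch and Bound

The algorithm of Goh et al.⁶⁾ finds $\Phi(\mathcal Q_D)$ to any positive tolerance in finitely many steps, provided that its bounding functions $\Phi_L,\Phi_U$ have the following properties on boxes $\mathcal Q\subset\mathcal Q_D$:

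**C1.** $\Phi_L(\mathcal Q)\le\Phi(\mathcal Q)\le\Phi_U(\mathcal Q)$.

**C2.** For each $\varepsilon>0$ there is $\delta>0$ such that $\Phi_U(\mathcal Q)-\Phi_L(\mathcal Q)<\varepsilon$ whenever $\mathrm{Size}(\mathcal Q)<\delta$.

## 3. Upper and Lower Bounds

Both bounds in this section are due to Fujioka and Hoshijima⁵⁾.

### 3.1 Lower Bound

Let $F_L(x,y,W)$ be the affine function obtained from $F$ by replacing each $x_iy_j$ with a new variable $w_{ij}$. Define

$$\mathcal V_{ij}:=\{(\xi,\eta,\xi\eta):\ \xi\in\{L_{x_i},U_{x_i}\},\ \eta\in\{L_{y_j},U_{y_j}\}\}$$

$$\mathcal P_H(\mathcal Q):=\{(x,y,W):\ (x_i,y_j,w_{ij})\in\mathrm{hull}(\mathcal V_{ij})\ \text{ for all } i,j\}$$

$$\Phi_{L_H}(\mathcal Q):=\min_{(x,y,W)\in\mathcal P_H(\mathcal Q)}\bar\lambda\{F_L(x,y,W)\}\tag{1}$$

where hull means convex hull.

A point of $\mathrm{hull}(\mathcal V_{ij})$ is a weighted mean of four corners. Arrange the weights in a $2\times2$ matrix $A=(\alpha_{kl})$, with rows indexed by the choice of $\xi$ and columns by the choice of $\eta$. Then $(x_i,y_j,w_{ij})\in\mathrm{hull}(\mathcal V_{ij})$ if and only if

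$$\begin{bmatrix}1&y_j\\ x_i&w_{ij}\end{bmatrix}
=\begin{bmatrix}1&1\\ L_{x_i}&U_{x_i}\end{bmatrix}
A
\begin{bmatrix}1&L_{y_j}\\ 1&U_{y_j}\end{bmatrix}\tag{2}$$

for some $A$ with nonnegative entries. Indeed, the upper left entry says that the weights sum to one, and the other three say that $x_i$, $y_j$, $w_{ij}$ are the weighted means of $\xi$, $\eta$, $\xi\eta$.

**Property 1.** $\Phi_{L_H}(\mathcal Q)\le\Phi(\mathcal Q)$ for every box $\mathcal Q$.

*Proof.* Let $(x,y)\in\mathcal Q$. For each $i,j$, write $x_i=p_1L_{x_i}+p_2U_{x_i}$ and $y_j=q_1L_{y_j}+q_2U_{y_j}$ as convex combinations. Then (2) holds with $A=pq^T$ and $w_{ij}=x_iy_j$. So $(x,y,xy^T)$ belongs to $\mathcal P_H(\mathcal Q)$, and $F_L$ equals $F(x,y)$ there. ■

In particular, the compact set $\mathcal P_H(\mathcal Q)$ is nonempty, and the minimum in (1) is attained.

### 3.2 Upper Bound

Take any optimizer $(x^*,y^*,W^*)$ of (1), and set

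$$\Phi_{U_H}(\mathcal Q):=\bar\lambda\{F(x^*,y^*)\}$$

Each $x_i^*$ and $y_j^*$ is a weighted mean of the endpoints of its interval. Hence $(x^*,y^*)\in\mathcal Q$ and

$$\Phi(\mathcal Q)\le\Phi_{U_H}(\mathcal Q)\tag{3}$$

## 4. Worst Case Analysis

The error of a single product can be read off from (2).

**Lemma 1.** If $(x_i,y_j,w_{ij})\in\mathrm{hull}(\mathcal V_{ij})$, then $|w_{ij}-x_iy_j|\le a_ib_j/4$.

*Proof.* Taking determinants in (2) gives

$$w_{ij}-x_iy_j=a_ib_j\,(\alpha_{11}\alpha_{22}-\alpha_{12}\alpha_{21})\tag{4}$$

Two nonnegative numbers with sum at most $1$ have their product in $[0,1/4]$. The bracket is therefore a difference of two numbers in $[0,1/4]$. ■

The main theorem of Reference 5) now follows.

**Theorem 1.** Put $\tilde\lambda_{ij}:=\max\{\bar\lambda\{F_{ij}\},\bar\lambda\{-F_{ij}\}\}$. For every box $\mathcal Q$ and every choice of optimizer in (1), the gap $\Delta(\mathcal Q):=\Phi_{U_H}(\mathcal Q)-\Phi_{L_H}(\mathcal Q)$ satisfies

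$$\Delta(\mathcal Q)\le\frac14\sum_{i,j}\tilde\lambda_{ij}\,(U_{x_i}-L_{x_i})(U_{y_j}-L_{y_j})\tag{5}$$

*Proof.* Let $v$ be a unit eigenvector of $F(x^*,y^*)$ for its largest eigenvalue. Since $v^TMv\le\bar\lambda\{M\}$ for any symmetric $M$, Lemma 1 yields

$$\begin{aligned}
\Delta(\mathcal Q)&\le v^T\{F(x^*,y^*)-F_L(x^*,y^*,W^*)\}\,v\\
&=\sum_{i,j}(x_i^*y_j^*-w_{ij}^*)\,v^TF_{ij}v\ \le\ \frac14\sum_{i,j}a_ib_j\,|v^TF_{ij}v|
\end{aligned}\tag{6}$$

As $|v^TF_{ij}v|\le\tilde\lambda_{ij}$, we obtain (5). ■

**Remark 1.** Step (6) is essentially the eigenvalue estimate of Reference 5), written with an eigenvector. The simplification lies in Lemma 1, for which the other routes need the following steps.

- Reference 5) expands the error as a polynomial in the weights, argues that its maximum lies on the boundary of the tetrahedron, and then factors and maximizes it on the four faces, in two cases.
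- Reference 9) changes all three variables to reach the unit square with coordinates $s,t$, and invokes the four facet inequalities. It then treats $s\le t$, $t\le s$, $s+t\le1$ and $s+t\ge1$, and handles zero widths separately.
- The usual proof of the Grüss inequality combines the Cauchy–Schwarz inequality with a separate bound on the variance of a bounded variable.

Here (2) only restates the definition of the hull. The remaining ingredients are the product rule for determinants and $t(1-t)\le1/4$. Both signs of the error are covered at once, and so are zero widths, because we never divide by a side length.

The convergence conditions are a direct consequence.

**Theorem 2.** For any choice of optimizers in (1), the pair $\Phi_{L_H},\Phi_{U_H}$ has properties C1 and C2.

*Proof.* Property 1 and (3) give C1. Put $\Lambda:=\sum_{i,j}\tilde\lambda_{ij}$ and $\delta:=2\sqrt{\varepsilon/(1+\Lambda)}$. If $\mathrm{Size}(\mathcal Q)<\delta$, then (5) gives $\Delta(\mathcal Q)\le\Lambda\delta^2/4<\varepsilon$. ■

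## 5. Examples

This section is not needed for the theorems above. By stopping the proof of Theorem 1 at (6), we get the refined estimate

$$\Delta(\mathcal Q)\le\Gamma(\mathcal Q):=\frac14\max_{\|v\|_2=1}\sum_{i,j}a_ib_j\,|v^TF_{ij}v|\tag{7}$$

Two examples show how strong it is.

### 5.1 Comparison of the Two Estimates

Take $n_x=1$, $n_y=m$ and $\mathcal Q=[-1,1]^{1+m}$. Let $F_{1j}=e_je_j^T$, where $e_j$ is the $j$-th coordinate vector. The right side of (5) equals $m$, whereas $\Gamma(\mathcal Q)=1$. Hence (7) can improve on (5) by an arbitrarily large factor.

### 5.2 Attainment of the Refined Estimate

**Property 2.** Let a box $\mathcal Q$ and the symmetric matrices $F_{ij}$ with $i,j\ge1$ be given. There exist symmetric $F_{00},F_{i0},F_{0j}$ and an optimizer of (1) for which $\Delta(\mathcal Q)=\Gamma(\mathcal Q)$.

*Proof.* Let $v$ attain the maximum in (7), and choose $\sigma_{ij}\in\{\pm1\}$ with $\sigma_{ij}v^TF_{ij}v\ge0$. With $(c,d)$ the center of $\mathcal Q$, set

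$$F(x,y):=\sum_{i,j}\Big\{(x_i-c_i)(y_j-d_j)+\frac{\sigma_{ij}a_ib_j}{4}\Big\}F_{ij}$$

This function has the prescribed bilinear coefficients, and

$$F_L=\sum_{i,j}\Big(u_{ij}+\frac{\sigma_{ij}a_ib_j}{4}\Big)F_{ij},\qquad u_{ij}:=w_{ij}-d_jx_i-c_iy_j+c_id_j$$

The affine function $u_{ij}$ takes the values $\pm a_ib_j/4$ on $\mathcal V_{ij}$, so $|u_{ij}|\le a_ib_j/4$ on the hull. Every term of $v^TF_Lv$ is thus nonnegative on $\mathcal P_H(\mathcal Q)$, and $\Phi_{L_H}(\mathcal Q)\ge0$.

Next, put weight $1/2$ on both diagonal entries of $A$, or on both off-diagonal entries. By (2) and (4), the points $(c_i,d_j,c_id_j\pm a_ib_j/4)$ lie in $\mathrm{hull}(\mathcal V_{ij})$. Hence

$$x^*=c,\qquad y^*=d,\qquad w_{ij}^*=c_id_j-\sigma_{ij}a_ib_j/4$$

is feasible. It makes $F_L$ vanish, so it is an optimizer and $\Phi_{L_H}(\mathcal Q)=0$. For this optimizer, $\Delta(\mathcal Q)\ge v^TF(c,d)v=\Gamma(\mathcal Q)$, and (7) gives equality. ■

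**Remark 2.** For $m=1$, $\Gamma(\mathcal Q)$ coincides with the right side of (5), so the constant $1/4$ in Theorem 1 cannot be lowered. For general $m$, evaluating $\Gamma(\mathcal Q)$ is a nonconvex problem, and (5) remains the convenient estimate for computation.

## 6. Conclusions

We have derived the gap theorem of Fujioka and Hoshijima, and its convergence consequence, from the factorization (2). Weight matrices of rank one show that the relaxation contains the original problem, and the determinant of a general weight matrix measures the relaxation error. The same argument identifies $\Gamma(\mathcal Q)$ as the largest gap over all affine parts and all relaxed optimizers, once the box and the bilinear coefficients are fixed.

## References

1) W. Adams, A. Gupte and Y. Xu: "Error Bounds for Monomial Convexification in Polynomial Optimization," arXiv:1704.00424 (2017).
2) F. A. Al-Khayyal and J. E. Falk: "Jointly Constrained Biconvex Programming," *Mathematics of Operations Research*, vol. 8, 273–286 (1983).
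3) I. P. Androulakis, C. D. Maranas and C. A. Floudas: "αBB: A Global Optimization Method for General Constrained Nonconvex Problems," *Journal of Global Optimization*, vol. 7, 337–363 (1995).
4) B. Flamm, A. Eichler, J. Warrington and J. Lygeros: "Two-Stage Dual Dynamic Programming with Application to Nonlinear Hydro Scheduling," arXiv:1902.08699, Section IV-C (2019).
5) H. Fujioka and K. Hoshijima: "Bounds for the BMI Eigenvalue Problem — A Good Lower Bound and A Cheap Upper Bound," *Transactions of the Society of Instrument and Control Engineers*, vol. 33 (1997).
6) K. C. Goh, M. G. Safonov and G. P. Papavassilopoulos: "A Global Optimization Approach for the BMI Problem," in Proc. of the 33rd Conf. Decision Control, 2009–2014 (1994).
7) G. Grüss: "Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^b fg\,dx-\frac1{(b-a)^2}\int_a^b f\,dx\int_a^b g\,dx$," *Mathematische Zeitschrift*, vol. 39, 215–226 (1935).
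8) R. C. Lewontin and K. Kojima: "The Evolutionary Dynamics of Complex Polymorphisms," *Evolution*, vol. 14, 458–472 (1960).
9) J. Liu, B. Yan, T. Liu, Q. Liu, J. Yang, S. Cheng, Y. Shi and Q. Zhao: "Learning to Design Convex Relaxations for Nonconvex Optimization," arXiv:2610.16948, Appendix C.1 (2026).
10) G. P. McCormick: "Computability of Global Solutions to Factorable Nonconvex Programs: Part I," *Mathematical Programming*, vol. 10, 147–175 (1976).
11) M. G. Safonov, K. C. Goh and J. H. Ly: "Control System Synthesis via Bilinear Matrix Inequalities," in Proc. Amer. Contr. Conf., 45–49 (1994).
12) O. Toker and H. Özbay: "On the NP-Hardness of Solving Bilinear Matrix Inequalities and Simultaneous Stabilization with Static Output Feedback," in Proc. Amer. Contr. Conf., 2525–2526 (1995).
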